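# Warping with an unknown design: a transfer theorem and the minimax risk of arbitrary classes of bounded conditional densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a conditional density $\pi(x,y)=h(F(x),y)$, where $h$ is bounded and $F$ is the unknown continuous distribution function of a real predictor. We show that any estimator designed for known $F$ can be converted into a rank-based estimator for unknown $F$. Its Kullback–Leibler risk, or its quadratic risk if a bound on $h$ is known, is at most the average risk of the original estimator over a chosen range of sample sizes, plus a mutual information term. We deduce a separation principle for every class of bounded functions $h$. Within a factor two, the cumulative minimax Kullback–Leibler risk is the sum of the risk when $F$ is known and the worst risk when $h$ is known. For every bounded $h$, the risk when $h$ is known is then determined by an explicit "warping dimension", up to a logarithmic factor and a term of order $\ln(n)/n$. An unknown design leaves even the asymptotic constants unchanged on Sobolev classes of densities bounded above and below, but it changes the minimax exponent on some $\ell_1$-balls of the trigonometric basis. The results allow additional unlabelled predictors, and extend to several predictors with a regular copula.

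**Keywords:** Aggregation. Conditional density. Minimax risk. Ranks. Unknown design. Warped bases.

**AMS Subject Classification:** 62G05; 62G07; 62C20.

## 1. Introduction

### 1.1. Motivation

Let $X$ be a real predictor with continuous distribution function $F$, and let $Y$ be a response. The conditional density of $Y$ given $X$ can always be written
$$\pi(x,y)=h(F(x),y),\tag{1}$$
where $h$ is the density of $(F(X),Y)$. Warping consists in making assumptions on $h$ rather than on $\pi$. If $F$ is known, this reduces every design to the uniform one.

In practice $F$ is unknown, and most of the difficulty lies there. In Chagny [2013a], the oracle inequality for known $F$ has a short proof and holds for any bounded $h$ and many bases. Its counterpart for unknown $F$ requires the trigonometric basis, a second sample of predictors, differentiability of $h$, and at most about $n^{1/3}$ frequencies in the first variable.

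This gap raises two questions. Can every guarantee obtained for known $F$ be recovered when $F$ is unknown? At what cost, for a given $h$ or a given class? We answer both without fixing a basis, an estimator or a notion of smoothness.

### 1.2. State of the art

Smoothing against the ranks of the predictors goes back to Yang [1981] and Stute [1986]. Warped wavelets were introduced by Kerkyacharian and Picard [2004] and developed by Pham Ngoc [2009] and Kulik and Raimondo [2009]. Chagny [2013a,b] combined warped bases with model selection. Warped kernels are studied by Chagny et al. [2019] for several predictors and by Nguyen et al. [2023] for circular responses. When these works allow $F$ to be unknown, they insert its empirical version into a particular estimator and control the resulting perturbation.

Assumptions can also be put on $\pi$ itself. Efromovich [2007] obtains sharp constants when the design density is bounded below and has a bounded derivative. Bilodeau et al. [2023] determine the minimax Kullback–Leibler rate of general classes, up to logarithmic factors, from their empirical entropy. There, any member of the class may be paired with any design, whereas (1) ties the conditional density to the design. Ties of this kind are the subject of semi-supervised learning, where specific examples show that unlabelled predictors can improve rates [Azizyan et al., 2013, Göpfert et al., 2019]. To our knowledge, the cost of an unknown design in (1) has not been determined for general classes or for individual functions.

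Several of our tools are classical. We aggregate by progressive mixtures [Yang, 2000, Catoni, 2004, Juditsky et al., 2008]. The aggregated family depends on the point of prediction, as in the transductive methods of Catoni [2007] and Qian et al. [2024]. The link between mutual information and cumulative Bayes risk is standard [Haussler and Opper, 1997]. One lower bound rests on a construction of Gravin et al. [2022].

### 1.3. Generality about the method and the results

The ranks of the $X_i$ are observed. To recover the variables $F(X_i)$, only their order statistics are missing, and these have the same law for every $F$. We run the given estimator on every possible value of the order statistics, and let the responses weight the results.

A value drawn from the posterior law, joined to the observed ranks and responses, is an exact sample from $h$. Thus no stability property of the given estimator is needed, and the only cost is the information that the responses carry about the order statistics (Theorem 1).

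This information equals a sum of minimax risks for the problem in which $h$ is known. The two unknowns $h$ and $F$ therefore contribute separately to the minimax risk (Theorem 2). Theorem 3 evaluates the contribution of $F$. With $n$ observations, it is essentially $1/n$ times the number of disjoint intervals $J$ on which a shift of $h$ by $\sqrt{|J|/n}$ can be detected.

### 1.4. Organisation of the paper

The estimator is built in Section 2 and the general results are stated in Section 3. Section 4 applies them to examples. Section 5 contains the proofs.

## 2. Estimation strategy

### 2.1. Framework and risks

The response takes values in a standard Borel space with a reference probability $\nu$, and $\|\cdot\|$ is the norm of $L^2(\nu)$. For $B\ge1$, let $\mathcal D_B$ be the set of measurable functions $h$ with values in $[0,B]$ such that $h_u=h(u,\cdot)$ is a $\nu$-density for every $u\in[0,1]$. Set $\mathcal D=\bigcup_B\mathcal D_B$.

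Let $0\le n\le N$. The pairs $(X_i,Y_i)_{1\le i\le N+1}$ are i.i.d. and follow (1), so the variables $U_i=F(X_i)$ are uniform. An $(n,N)$-estimator is a conditional density $\hat\pi$ computed from $X_1,\dots,X_N$ and $Y_1,\dots,Y_n$. The usual setting is $N=n$, and that of Chagny [2013a] is $N=2n$. The last pair only serves to define the risk
$$\mathcal R(\hat\pi;h,F)=\mathbb E\big[\mathrm{KL}\big(h_{U_{N+1}},\hat\pi(X_{N+1},\cdot)\big)\big].$$
A *known-design estimator* $\hat h_t$ is a conditional density computed from $(U_i,Y_i)_{i\le t}$. Its risk is
$$\mathcal R^\circ(\hat h_t;h)=\mathbb E\big[\mathrm{KL}\big(h_{U_{t+1}},\hat h_t(U_{t+1},\cdot)\big)\big].$$
We write $\mathcal R_2$ and $\mathcal R_2^\circ$ when $\mathrm{KL}(p,q)$ is replaced by $\|p-q\|^2$. Thus $\mathcal R_2$ is the weighted quadratic risk of Chagny [2013a].

For a nonempty class $\mathcal H\subset\mathcal D$, the minimax risks are
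$$\mathcal M_{n,N}(\mathcal H)=\inf_{\hat\pi}\sup_{h\in\mathcal H,\,F}\mathcal R(\hat\pi;h,F),\qquad \mathcal M_n^\circ(\mathcal H)=\inf_{\hat h_n}\sup_{h\in\mathcal H}\mathcal R^\circ(\hat h_n;h),$$
where $F$ ranges over all continuous distribution functions. In particular, $\mathcal M_{n,N}(\{h\})$ is the minimax risk when $h$ is known and $F$ is not. The cumulative versions, in which $\hat\pi_t$ is a $(t,N)$-estimator, are
$$\mathcal C_{n,N}(\mathcal H)=\inf_{(\hat\pi_t)}\sup_{h\in\mathcal H,\,F}\sum_{t=0}^n\mathcal R(\hat\pi_t;h,F),\qquad \mathcal C_n^\circ(\mathcal H)=\inf_{(\hat h_t)}\sup_{h\in\mathcal H}\sum_{t=0}^n\mathcal R^\circ(\hat h_t;h).$$

### 2.2. Estimation for fixed order statistics

Let $R=(R_1,\dots,R_{N+1})$ be the ranks of $X_1,\dots,X_{N+1}$. To evaluate the estimator at a point $x$, we compute them with $X_{N+1}=x$, breaking ties by index.

Let $V=(V_1<\dots<V_{N+1})$ be the order statistics of the $U_i$, and let $P$ be their law. Then $U_i=V_{R_i}$ almost surely, and $V$ is independent of $R$.

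Fix $0\le m\le n$ and known-design estimators $\hat h_m,\dots,\hat h_n$. For an increasing vector $v\in[0,1]^{N+1}$, let $\hat h_t^v$ be the estimator $\hat h_t$ computed from $(v_{R_j},Y_j)_{j\le t}$. Its prediction for the $i$-th response is the density
$$g^v_{t,i}=\hat h^v_t(v_{R_i},\cdot).$$

### 2.3. Aggregation

We use one of two choices of a contrast $\ell$ and a constant $\eta$.

* **Logarithmic version:** $\ell(g,y)=-\ln g(y)$ and $\eta=1$.
* **Quadratic version:** $\ell(g,y)=\|g\|^2-2g(y)$ and $\eta=1/(16B)$. Each $\hat h_t(u,\cdot)$ is first projected in $L^2(\nu)$ onto the densities bounded by $B$. For $h\in\mathcal D_B$, this does not increase its quadratic risk.

For $m\le t\le n$, define the probability measure
$$w_t(dv)=\frac1{\mathcal Z_t}\exp\Big(-\eta\sum_{s=m}^{t-1}\ell(g^v_{s,s+1},Y_{s+1})\Big)P(dv),$$
with $w_t=P$ if the normalising constant $\mathcal Z_t$ is zero or infinite. The estimators are
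$$\tilde\pi_t(x,\cdot)=\int g^v_{t,N+1}\,w_t(dv),\qquad \tilde\pi=\frac1{n-m+1}\sum_{t=m}^n\tilde\pi_t.\tag{2}$$
Note that $\tilde\pi_t$ is a $(t,N)$-estimator and uses the predictors only through their ranks.

The cost of the procedure is the conditional mutual information
$$I_{n,N}(h)=I(V;Y_1,\dots,Y_{n+1}\mid R)=\mathbb E[\mathrm{KL}(Q,P)],\tag{3}$$
where $Q$ is the law of $V$ given $(R,Y_1,\dots,Y_{n+1})$. It depends neither on $F$ nor on the estimators $\hat h_t$.

## 3. Main results

### 3.1. Nonasymptotic risk bound

**Theorem 1.** *Let $0\le m\le n\le N$, and let $\hat h_m,\dots,\hat h_n$ be arbitrary known-design estimators. For every $h\in\mathcal D$ and every continuous $F$, the logarithmic version of (2) satisfies*
$$(n-m+1)\,\mathcal R(\tilde\pi;h,F)\le\sum_{t=m}^n\mathcal R(\tilde\pi_t;h,F)\le\sum_{t=m}^n\mathcal R^\circ(\hat h_t;h)+I_{n,N}(h).\tag{4}$$
*For $h\in\mathcal D_B$, the quadratic version satisfies the same inequalities with $\mathcal R_2$, $\mathcal R_2^\circ$ and $16B\,I_{n,N}(h)$.*

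Taking $\hat h_t=\hat h_m$ for all $t$ gives
$$\mathcal R(\tilde\pi;h,F)\le\mathcal R^\circ(\hat h_m;h)+\frac{I_{n,N}(h)}{n-m+1}.\tag{5}$$
The bound holds for each $h$, with leading constant one. Any oracle inequality in expectation satisfied by $\hat h_m$ therefore passes to $\tilde\pi$, up to the last term.

### 3.2. Separation of the two unknowns

**Theorem 2.** *Let $0\le m\le n\le N$. For every $h\in\mathcal D$,*
$$I_{n,N}(h)=\sum_{t=0}^n\mathcal M_{t,N}(\{h\})=\mathcal C_{n,N}(\{h\}).\tag{6}$$
*For every nonempty $\mathcal H\subset\mathcal D$,*
$$\max\Big\{\mathcal C^\circ_n(\mathcal H),\ \sup_{h\in\mathcal H}I_{n,N}(h)\Big\}\le\mathcal C_{n,N}(\mathcal H)\le\mathcal C_n^\circ(\mathcal H)+\sup_{h\in\mathcal H}I_{n,N}(h),\tag{7}$$
$$\max\Big\{\mathcal M^\circ_n(\mathcal H),\ \sup_{h\in\mathcal H}\mathcal M_{n,N}(\{h\})\Big\}\le\mathcal M_{n,N}(\mathcal H)\le\mathcal M_m^\circ(\mathcal H)+\sup_{h\in\mathcal H}\frac{I_{n,N}(h)}{n-m+1}.\tag{8}$$

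In general, a problem with two unknowns can be easy when either is given and hard when neither is. Here this cannot happen, because the single prior $P$ suits every pair $(h,F)$. We obtain a criterion with no logarithmic loss.

**Corollary 1.** *Let $\mathcal H\subset\mathcal D_B$. Let $(\psi_n)_{n\ge0}$ be positive and nonincreasing, with $\sum_{t\le n}\psi_t=O(n\psi_n)$, for instance $\psi_n=(n+1)^{-\gamma}$ with $0<\gamma<1$. Then $\mathcal M_{n,n}(\mathcal H)=O(\psi_n)$ if and only if*
$$\mathcal M^\circ_n(\mathcal H)=O(\psi_n)\quad\text{and}\quad\sup_{h\in\mathcal H}\mathcal M_{n,n}(\{h\})=O(\psi_n).$$

### 3.3. The warping dimension

Let $1\le n\le N$. Write $f(u)=\sqrt{h_u}$, a unit vector of $L^2(\nu)$. Call an open interval $J\subset(0,1)$ *admissible* if $|J|\ge1/n$. Let $J^\circ$ be the concentric interval of half its length, and set
$$\sigma_J=\frac18\sqrt{\frac{|J|}N},\qquad \omega_J=\sup_{0\le z\le\sigma_J}\int_{J^\circ}\|f(u+z)-f(u)\|^2du.$$
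The length $\sigma_J$ is the scale at which the order statistics fluctuate in $J$ once the number of points in $J$ is known. The *warping dimension* of $h$ is
$$D_{n,N}(h)=\sup\sum_{J}\min(1,n\omega_J),\tag{9}$$
where the supremum is over all families of disjoint admissible intervals.

**Theorem 3.** *There is a numerical constant $C$ such that, for $1\le n\le N$ and every $h\in\mathcal D_B$,*
$$\frac{D_{n,N}(h)}{256\,n}\le\mathcal M_{n,N}(\{h\})\le\frac{I_{n,N}(h)}{n+1}\le C\,\frac{(1+D_{n,N}(h))\ln(2BN)}n.\tag{10}$$
*The lower bound still holds for the squared Hellinger loss and for designs with a density on $[0,1]$ between $1/2$ and $3/2$.*

Together with (8), this gives for every $\mathcal H\subset\mathcal D_B$, with $D=\sup_{h\in\mathcal H}D_{n,N}(h)$,
$$\max\Big\{\mathcal M_n^\circ(\mathcal H),\frac D{256\,n}\Big\}\le\mathcal M_{n,N}(\mathcal H)\le\mathcal M^\circ_{\lceil n/2\rceil}(\mathcal H)+C\,\frac{(1+D)\ln(2BN)}n.$$
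An unknown design thus costs about as much as $D$ additional parameters.

Under a global modulus of continuity, and for densities bounded below, the logarithm can be removed. For $b_0\le h\le B$ with $b_0\ge0$, set
$$\kappa=2+\ln\frac{B}{\max\{b_0,1/(n+1)\}}.$$

**Proposition 4.** *Let $1\le n\le N$, $h\in\mathcal D_B$ and $h\ge b_0$. Assume that, for some $0<s\le1$ and $L>0$,*
$$\int_0^{1-z}\|f(u+z)-f(u)\|^2du\le L^2z^{2s},\qquad0<z<1.\tag{11}$$
*Then $I_{n,N}(h)\le C\kappa\,\{1+(nL^2N^{-s})^{1/(1+s)}\}$, where $C$ is a numerical constant.*

### 3.4. Several predictors

Here $N=n\ge1$, and $X\in\mathbb R^d$ has continuous margins $F_1,\dots,F_d$. The vector $U=(F_l(X^l))_{l\le d}$ has a copula density $c$, and $\pi(x,y)=h(F_1(x^1),\dots,F_d(x^d),y)$. Known-design estimators observe $(U_i,Y_i)$ but are not given $c$.

We apply (2) with one rank vector and one increasing vector per coordinate, and with the prior $P^{\otimes d}$. For a function $p(u,y)$, let $p^{[l]}$ be the same function viewed as a conditional density of $(u^{-l},y)$ given $u^l$, where $u^{-l}$ collects the other coordinates. The reference measure is the product of the Lebesgue measure and $\nu$.

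**Theorem 5.** *(a) If $c$ and $h$ are bounded, Theorem 1 holds with $\sum_{l=1}^dI_{n,n}((ch)^{[l]})$ in place of $I_{n,N}(h)$.*

*(b) Let $\mathcal H$ be a class of functions $h$ bounded by $B$. Consider a class of copula densities, containing $c=1$, such that $c\le B$ and $\sqrt c$ is $\Lambda$-Lipschitz. Let $\mathcal M_n$ and $\mathcal M_n^\circ$ be the minimax Kullback–Leibler risks over these two classes, with unknown and known margins respectively. With $D=\sup_{h\in\mathcal H}\sum_lD_{n,n}(h^{[l]})$, and for $0\le m\le n$,*
$$\max\Big\{\mathcal M_n^\circ,\frac{D}{256\,dn}\Big\}\le\mathcal M_n\le\mathcal M_m^\circ+C(B,\Lambda)\frac{(d+D)\ln(2n)}{n-m+1}.$$

The cost of the unknown margins is a sum of $d$ one-dimensional terms. The copula is never estimated.

**Remark 1.**

* On classes with $0<b_0\le h\le B$, the quadratic and Kullback–Leibler minimax risks agree up to constants depending on $b_0$ and $B$ (see (13)). All rates above then hold for both losses.
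* The estimator (2) involves an integral over $v$. We make no claim about its computational cost.

## 4. Examples

### 4.1. Some values of the warping dimension

*Finite Fisher information.* If $f$ is absolutely continuous, then $\omega_J\le\sigma_J^2\int_J\|f'\|^2$. The bound $\min(1,x)\le\sqrt x$ and the Cauchy–Schwarz inequality give
$$D_{n,N}(h)\le\frac18\Big(\frac nN\int_0^1\|f'\|^2\Big)^{1/2}.$$
For $N=n$ and $m=\lceil n/2\rceil$, the remainder in (5) is then $O(\ln(n)/n)$, whatever the estimator.

*Bounded variation.* Suppose $f$ has total variation $T$, of which $T_J$ lies in $J$. Then $\omega_J\le\sigma_JT_J^2$. The bound $\min(1,x)\le x^{2/5}$ and Hölder's inequality give $D_{n,n}(h)\le T^{4/5}n^{1/5}$. For fixed $T$, this order is attained by $k\asymp n^{1/5}$ equally spaced jumps of size $T/k$. Up to a logarithm, the worst-case cost is therefore $n^{-4/5}$.

*One jump.* Suppose $h_u$ takes two different values, with a single jump at $1/2$. Then $D_{n,n}(h)\le1$, while $J=(0,1)$ shows that $D_{t,n}(h)\ge c\min(1,t/\sqrt n)$ for some $c>0$. By (6) and (10), $I_{n,n}(h)$ is of order $\ln n$. The logarithm in the last inequality of (10) is thus necessary.

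### 4.2. Classes on which the design costs nothing

**Corollary 2.** *Let all members of $\mathcal H\subset\mathcal D_B$ satisfy (11) with the same $s$ and $L$. Suppose that*
$$\sup_{h\in\mathcal H}\mathcal R^\circ(\hat h_t;h)\le(c_*+o(1))\,t^{-\gamma},\qquad0<\gamma<\frac{2s}{1+s}.$$
*Then, with $N=n$ and $m=n-\lceil n/\ln n\rceil$,*
$$\sup_{h\in\mathcal H,\,F}\mathcal R(\tilde\pi;h,F)\le(c_*+o(1))\,n^{-\gamma}.$$
*The same holds for the quadratic risk.*

The construction does not use $s$, $L$ or $\gamma$, so adaptivity is preserved.

Consider an anisotropic Sobolev or Hölder ball with any regularities $\alpha_1,\alpha_2>0$, restricted to densities bounded above and away from zero. Condition (11) holds with $s=\min(\alpha_1,1)$. If $\bar\alpha$ is the harmonic mean of the regularities, the usual exponent satisfies
$$\frac{2\bar\alpha}{2\bar\alpha+2}<\frac{2\alpha_1}{2\alpha_1+1}<\frac{2s}{1+s}.$$
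Rates and sharp constants for the uniform design therefore hold for every unknown continuous design, without a second sample.

### 4.3. A class on which the design changes the rate

Let $\nu$ be the Lebesgue measure on $[0,1]$. Let $\varphi_1=1$, $\varphi_{2k}=\sqrt2\cos(2\pi k\,\cdot)$ and $\varphi_{2k+1}=\sqrt2\sin(2\pi k\,\cdot)$. For $0<s_1\le1$ and $s_2>0$, put $\mu_{j,k}=\max(j^{s_1},k^{s_2})$ and
$$\mathcal A=\Big\{h=1+\sum_{j\ge1,\,k\ge2}\theta_{j,k}\,\varphi_j\otimes\varphi_k:\ \sum_{j,k}\mu_{j,k}|\theta_{j,k}|\le\tfrac14\Big\}.$$
These conditional densities take values in $[1/2,3/2]$.

**Corollary 3.** *Let $\bar s$ be the harmonic mean of $s_1\in(0,1]$ and $s_2>0$. For $1\le n\le N$, with constants depending only on $s_1$ and $s_2$,*
$$\mathcal M_n^\circ(\mathcal A)\asymp n^{-\frac{\bar s+1}{\bar s+2}},\qquad\mathcal M_{n,N}(\mathcal A)\asymp n^{-\frac{\bar s+1}{\bar s+2}}+(nN)^{-\frac{s_1}{1+s_1}}.$$

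For $N=n$, the second term dominates whenever $s_1\le1/3$. For instance, if $s_1=1/3$ and $s_2=1$, the rate is $n^{-3/5}$ with known $F$ and $n^{-1/2}$ with unknown $F$. Order $n^{7/5}$ unlabelled predictors are necessary and sufficient to close this gap.

## 5. Proofs

The letters $C$ and $c$ denote positive constants whose values may vary. They are numerical in Sections 5.1 to 5.5.

### 5.1. Preliminary results

For densities $p$ and $q$, we use the classical inequalities
$$\|\sqrt p-\sqrt q\|^2\le\mathrm{KL}(p,q)\le\big(2+\ln\|p/q\|_\infty\big)\|\sqrt p-\sqrt q\|^2\tag{12}$$
(see Birgé and Massart [1998, Lemma 5]). The first one, and the comparison of KL with the $\chi^2$ divergence, give
$$\|p-q\wedge B\|^2\le4B\,\mathrm{KL}(p,q)\ \text{ if }p\le B,\qquad\mathrm{KL}(p,q)\le\|p-q\|^2/b_0\ \text{ if }q\ge b_0.\tag{13}$$

Let $q_t=\mathbb E[h_{U_{N+1}}\mid R,Y_1,\dots,Y_t]$, the conditional density of $Y_{N+1}$ given these variables. Its risk is
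$$\rho_t=\mathbb E[\mathrm{KL}(h_{U_{N+1}},q_t)].$$

**Lemma 6.** *The sequence $(\rho_t)$ is nonincreasing, and $I_{n,N}(h)=\sum_{t=0}^n\rho_t$.*

*Proof.* The $\rho_t$ are Bayes risks for increasing $\sigma$-fields. By exchangeability, $\rho_t=I(V;Y_{t+1}\mid R,Y_1,\dots,Y_t)$. The chain rule gives the sum. □

The next lemma bounds $I_{n,N}(h)$ by revealing part of the order statistics.

**Lemma 7.** *Let $b_0\le h\le B$. Let $Z$ be a function of $V$ with finitely many values and entropy $\mathrm{Ent}(Z)$. Set*
$$\mathcal V(Z)=\mathbb E\big\|f(U_1)-\mathbb E[f(U_1)\mid R_1,Z]\big\|^2.$$
*Then $I_{n,N}(h)\le\mathrm{Ent}(Z)+2\kappa\{(n+1)\mathcal V(Z)+1\}$.*

*Proof.* Let $\alpha=0$ if $b_0\ge1/(n+1)$, and $\alpha=1/(n+1)$ otherwise. Put $\gamma_i=(1-\alpha)\mathbb E[h_{U_i}\mid R_i,Z]+\alpha$. The chain rule gives
$$I_{n,N}(h)\le\mathrm{Ent}(Z)+I(V;Y_1,\dots,Y_{n+1}\mid R,Z).$$
The last term can only increase if the law of the responses given $(R,Z)$ is replaced by $\bigotimes_i\gamma_i$. By exchangeability, it is thus at most $(n+1)\mathbb E[\mathrm{KL}(h_{U_1},\gamma_1)]$.

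Let $U'$ be a conditionally independent copy of $U_1$ given $(R_1,Z)$. We use the convexity of KL, then (12), then the convexity of the squared Hellinger distance:
$$\mathbb E[\mathrm{KL}(h_{U_1},\gamma_1)]\le\mathbb E[\mathrm{KL}(h_{U_1},(1-\alpha)h_{U'}+\alpha)]\le\kappa\big(\mathbb E\|f(U_1)-f(U')\|^2+2\alpha\big).$$
The last expectation equals $2\mathcal V(Z)$. □

We also need the following result, stated as Lemma 2.4 in Gravin et al. [2022].

**Lemma 8.** *For every integer $M$ and every $\varepsilon>0$, there are bounded random integers $S_1<\dots<S_M$ such that any two subsequences of the same length have laws within $\varepsilon$ in total variation.*

### 5.2. Proof of Theorem 1

We treat both versions together. We may assume that the right-hand side of (4) is finite. Each risk is an expected contrast minus $\ell_*=\mathbb E[\ell(h_{U_1},Y_1)]$, which is finite because $h$ is bounded. The first inequality in (4) follows from convexity.

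*Step 1: exchangeability.* Put $\bar g_t=\int g^v_{t,t+1}w_t(dv)$. The measure $w_t$ and the functions $\hat h_t^v$ depend only on $(R_i,Y_i)_{i\le t}$. Exchanging the pairs with indices $t+1$ and $N+1$ gives
$$\mathbb E[\ell(\tilde\pi_t(X_{N+1},\cdot),Y_{N+1})]=\mathbb E[\ell(\bar g_t,Y_{t+1})].\tag{14}$$

*Step 2: comparison with the posterior.* Let $\mathcal L(v)=\sum_{t=m}^n\ell(g^v_{t,t+1},Y_{t+1})$. With $Q$ as in (3), Jensen's inequality yields
$$-\ln\mathcal Z_{n+1}=-\ln\int e^{-\eta\mathcal L}dP\le\eta\int\mathcal L\,dQ+\mathrm{KL}(Q,P).$$
The function $\mathcal L$ is determined by $(R,Y_1,\dots,Y_{n+1})$, so $\mathbb E\int\mathcal L\,dQ=\mathbb E[\mathcal L(V)]$. For $v=V$, each $\hat h_t$ receives the true sample $(U_i,Y_i)_{i\le t}$ and is evaluated at $U_{t+1}$. Hence
$$-\frac1\eta\mathbb E[\ln\mathcal Z_{n+1}]\le\sum_{t=m}^n\{\mathcal R^\circ(\hat h_t;h)+\ell_*\}+\frac{I_{n,N}(h)}\eta,\tag{15}$$
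with $\mathcal R_2^\circ$ in the quadratic version.

In the logarithmic version, this also shows that $\mathcal Z_{n+1}$, and hence each $\mathcal Z_t$, is almost surely positive. Each $\mathcal Z_t$ is almost surely finite, since it integrates to one in $(y_{m+1},\dots,y_t)$. The contrasts have integrable negative parts, so their expectations can be summed.

*Step 3: one step of the mixture.* We claim that
$$\mathbb E[\ell(\bar g_t,Y_{t+1})]\le-\frac1\eta\mathbb E\Big[\ln\frac{\mathcal Z_{t+1}}{\mathcal Z_t}\Big].\tag{16}$$
In the logarithmic version this is an equality.

In the quadratic version, condition on all the $U_i$ and on $Y_1,\dots,Y_t$. Then $Y=Y_{t+1}$ has a density bounded by $B$. Write $g^v=g^v_{t,t+1}$ and $\xi=\int\|g^v-\bar g_t\|^2w_t(dv)$, so that $\int\ell(g^v,Y)w_t(dv)=\ell(\bar g_t,Y)+\xi$. The contrast lies in $[-2B,B]$, and $e^x\le1+x+x^2$ for $x\le1$. Centring the exponent therefore gives
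$$\ln\int e^{-\eta\ell(g^v,Y)}w_t(dv)\le-\eta\ell(\bar g_t,Y)-\eta\xi+\eta^2\int\{\ell(g^v,Y)-\ell(\bar g_t,Y)\}^2w_t(dv).$$
The difference in braces is $\langle g^v-\bar g_t,g^v+\bar g_t\rangle-2(g^v-\bar g_t)(Y)$. Since $\|g^v+\bar g_t\|^2\le4B$, its conditional second moment is at most $16B\|g^v-\bar g_t\|^2$. As $16B\eta=1$, (16) follows.

Summing (16) over $t$, with $\mathcal Z_m=1$, and using (14) and (15), proves the theorem. □

### 5.3. Proof of Theorem 2 and Corollary 1

#### 5.3.1. Proof of (6)

When $h$ is known, $q_t$ defines a $(t,N)$-estimator with risk $\rho_t$ for every $F$. By Lemma 6, it suffices to construct priors on $F$ whose Bayes risks are asymptotically at least $\rho_t$, simultaneously for all $t\le n$.

Take $M\ge N+1$, and take $S$ from Lemma 8, independent of the pairs $(U_i,Y_i)$. Set
$$G_i=\lceil MU_i\rceil,\qquad W_i=MU_i-G_i+1,\qquad X_i=S_{G_i}+W_i.$$
Given $S$, the $X_i$ are uniform on $\bigcup_j(S_j,S_j+1]$. Their distribution function $F_S$ is continuous and satisfies $F_S(X_i)=U_i$. The prior is the law of $F_S$.

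Let also $X_i^*=S_{R_i}+W_i^*$, where the $W_i^*$ are new independent uniform variables. Let $\tau$ be the total variation distance between the laws of $(X_i,Y_i)_{i\le N+1}$ and $(X_i^*,Y_i)_{i\le N+1}$. Let $h^M$ be obtained by averaging $h$ in $u$ over the $M$ cells of the regular grid. We claim that
$$\tau\le2(N+1)\|h-h^M\|_{L^1}+(N+1)^2/M+\varepsilon.$$
The first term allows us to replace $h$ by $h^M$ in both laws. Then $(W_i)$ is independent of $(G_i,Y_i)_i$. The second term allows us to assume that the $G_i$ are distinct, so that they determine $R$. Given $(G_i,Y_i)_i$, the two laws then differ only by the choice of a subsequence of $S$ of length $N+1$, which accounts for the last term. Thus $\tau$ can be made arbitrarily small.

Let $h\le B$. The Bayes estimator $\pi_t^*$ is a posterior mean of $h_{U_{N+1}}$, so it can be chosen bounded by $B$ for all values of the data. For $0<\lambda<1$, the density $p_t=(1-\lambda)\pi_t^*+\lambda$ lies in $[\lambda,B]$, and $-\ln\pi^*_t\ge-\ln p_t+\ln(1-\lambda)$.

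Replacing $X$ by $X^*$ changes the expected contrast of $p_t$ by at most $\tau\ln(B/\lambda)$. After this replacement, $p_t$ depends only on $(R,Y_1,\dots,Y_t)$ and on independent randomisation, so its risk is at least $\rho_t$. The Bayes risk is therefore at least
$$\rho_t+\ln(1-\lambda)-\tau\ln(B/\lambda).$$
Letting $\tau\to0$ and then $\lambda\to0$ proves (6), together with
$$\mathcal M_{t,N}(\{h\})=\rho_t.\tag{17}$$

#### 5.3.2. End of the proof

The upper bounds in (7) and (8) follow from (4) with $m=0$, and from (5). For the lower bounds, we either fix $h$ or take $F$ uniform. In the second case, the unlabelled predictors are independent randomisation, which can be averaged out by convexity. This proves Theorem 2.

In Corollary 1, necessity follows from (8). For sufficiency, take $m=\lfloor n/2\rfloor$. Monotonicity gives $(m+1)\psi_m\le\sum_{t\le n}\psi_t$, so $\psi_m=O(\psi_n)$. Moreover, $\mathcal M_{t,n}(\{h\})\le\mathcal M_{t,t}(\{h\})\le\ln B$. Hence (6) gives $\sup_hI_{n,n}(h)=O(\sum_{t\le n}\psi_t)=O(n\psi_n)$, and (8) concludes. □

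### 5.4. Proof of Theorem 3

The middle inequality in (10) follows from Lemma 6 and (17). Write $D=D_{n,N}(h)$.

#### 5.4.1. Lower bound

We apply Assouad's method to perturbations of the design. Fix disjoint admissible intervals $J_1,\dots,J_K$.

For $J=J_k$ and $0\le z\le\sigma_J$, let $\phi_{J,z}$ be the continuous map equal to $u$ outside $J$, equal to $u+z$ on $J^\circ$, and affine on the two remaining quarters of $J$. Since $N|J|\ge1$, its slopes $1\pm4z/|J|$ lie in $[1/2,3/2]$. Moreover,
$$\int\big(\sqrt{\phi'_{J,z}}-1\big)^2\le\frac12\int(\phi'_{J,z}-1)^2=\frac{4z^2}{|J|}\le\frac1{16N}.\tag{18}$$

The function $z\mapsto\int_J\|f\circ\phi_{J,z}-f\|^2$ is continuous, as one sees by approximating $f$ in $L^2$ by continuous functions. It vanishes at $0$, and its maximum is at least $\omega_J$. We can thus choose $\phi_k=\phi_{J_k,z_k}$ such that
$$\int_{J_k}\|f\circ\phi_k-f\|^2=e_k:=\frac{\min(1,n\omega_{J_k})}{16n}.$$

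For $\epsilon\in\{0,1\}^K$, let $F_\epsilon(x)=x+\sum_k\epsilon_k(\phi_k(x)-x)$ on $[0,1]$. This distribution function has a density in $[1/2,3/2]$.

Suppose two vectors $\epsilon$ differ only in coordinate $k$. By (18), the squared $L^2$ distance between the square roots of the densities is at most $1/(16N)$ for an unlabelled observation, and at most $2/(16N)+2e_k$ for a labelled one. By subadditivity, it is at most $1/8+2ne_k\le1/4$ for the whole sample. The total variation distance is then at most $1/2$.

For an estimator $\hat\pi$, let $L_k(0)$ and $L_k(1)$ be the squared distances in $L^2(J_k;L^2(\nu))$ from $\sqrt{\hat\pi}$ to $f$ and to $f\circ\phi_k$. Then $L_k(0)+L_k(1)\ge e_k/2$. Under $F_\epsilon$, the squared Hellinger loss is at least $\frac12\sum_kL_k(\epsilon_k)$. Its expectation, averaged over $\epsilon$, is therefore at least
$$\frac12\sum_k\frac{e_k}4\Big(1-\frac12\Big)=\frac1{256\,n}\sum_k\min(1,n\omega_{J_k}).$$
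We conclude by (12) and by taking the supremum over the families of intervals. □

#### 5.4.2. Main part of the upper bound

We use the following approximation result, proved in Section 5.4.3.

**Lemma 9.** *Let $(a,b)\subset(0,1)$ and $\delta(u)=\min(u-a,b-u)$. There are a Lipschitz map $g:(a,b)\to L^2(\nu)$ and a finite family $\mathcal J$ of admissible intervals with closures in $(a,b)$ such that*
$$\int_a^b\Big(\|f-g\|^2+\frac{\delta}N\|g'\|^2\Big)\le C\Big(\frac1n+\sum_{J\in\mathcal J}\omega_J\Big).$$
*Moreover, $\mathcal J$ is the union of $11$ families of disjoint intervals.*

*Step 1: a partition.* Call an admissible interval *heavy* if $n\omega_J\ge1$. Set $a_0=0$. As long as some heavy interval $(\alpha,\beta)$ has $\alpha>a_{k-1}$, let $a_k$ be the infimum of the right endpoints of such intervals. Since $a_k\ge a_{k-1}+1/n$, this stops after some number $K$ of steps. The points $a_1,\dots,a_K$ divide $(0,1)$ into at most $K+1$ open cells, none of which contains the closure of a heavy interval.

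For $k=K,K-1,\dots,1$, choose a heavy interval $(\alpha_k,\beta_k)$ with $\alpha_k>a_{k-1}$ and, if $k<K$, with $\beta_k<\alpha_{k+1}$. This is possible because $\alpha_{k+1}>a_k$. These intervals are disjoint, so $K\le D$.

Apply Lemma 9 in each cell. None of the resulting intervals is heavy, and together they still form $11$ disjoint families. The sum of the terms $n\omega_J$ is thus at most $11D$. Defining $g$ and $\delta$ cell by cell, we obtain
$$n\int_0^1\Big(\|f-g\|^2+\frac\delta N\|g'\|^2\Big)\le C(1+D).\tag{19}$$

*Step 2: revealing the counts.* Let $Z$ be the vector of the numbers of points $V_i$ in the cells. Then $\mathrm{Ent}(Z)\le D\ln(N+2)$.

The pair $(R_1,Z)$ determines the cell $(a,b)$ of $U_1$, the number $M$ of points in this cell, and the rank $j$ of $U_1$ among them. Given $(R_1,Z)$, the variable $\beta=(U_1-a)/(b-a)$ has law $\mathrm{Beta}(j,M+1-j)$. This law satisfies the Poincaré inequality
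$$\mathrm{Var}(\phi(\beta))\le\frac1{M+1}\mathbb E[\beta(1-\beta)\phi'(\beta)^2],$$
because the associated Jacobi operator has eigenvalues $k(k+M)$, $k\ge0$ (see Bakry et al. [2014]). Applying it to the coordinates of $g$ in an orthonormal basis gives
$$\mathbb E\big\|g(U_1)-\mathbb E[g(U_1)\mid R_1,Z]\big\|^2\le\mathbb E\Big[\frac{(U_1-a)(b-U_1)}{M+1}\|g'(U_1)\|^2\Big].$$

Given $U_1=u\in(a,b)$, the variable $M-1$ is binomial with parameters $N$ and $b-a$. Hence $\mathbb E[1/M\mid U_1=u]\le1/(N(b-a))$. Since $(u-a)(b-u)\le(b-a)\delta(u)$, we get
$$\mathcal V(Z)\le2\int_0^1\|f-g\|^2+\frac2N\int_0^1\delta\|g'\|^2.$$
Lemma 7 with $b_0=0$ and (19) now yield $I_{n,N}(h)\le C(1+D)\ln(2BN)$. □

#### 5.4.3. Proof of Lemma 9

Let $x_j=\frac{b-a}2(4/5)^j$ for $j\ge0$. Take the points $a+x_j$ and $b-x_j$ as nodes. The piecewise affine hat functions on these nodes form a partition of unity on $(a,b)$. For each of them, let $J$ be the open interval such that $J^\circ$ is the interior of its support, and denote the hat function by $\chi_J$.

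For $j\ge1$, the interval $J$ consists of the points at distance between $0.575\,x_j$ and $1.475\,x_j$ from the corresponding endpoint. For the central node, $J$ is the centred interval of length $0.4(b-a)$. The following facts are immediate.

* The closure of $J$ lies in $(a,b)$. On $J^\circ$, we have $\delta\le2|J|$ and $|\chi_J'|\le5/|J|$.
* The lengths of the intervals attached to neighbouring nodes differ by a factor of at most $5/4$.
* Intervals on the same side are disjoint if their indices differ by at least $5$. Sorting them by side and by index modulo $5$, with the central interval apart, gives $11$ disjoint families.

Let $\mathcal J$ be the set of those $J$ that are admissible. For $J\in\mathcal J$ and $u\in J^\circ$, set
$$g_J(u)=\frac1{\sigma_J}\int_0^{\sigma_J}f(u+z)\,dz,\qquad\varepsilon_J=\omega_J.$$
For the other intervals, set $g_J=0$ and $\varepsilon_J=|J|$. Their lengths decrease geometrically, so they sum to at most $C/n$. In both cases,
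$$\int_{J^\circ}\|f-g_J\|^2\le\varepsilon_J,\qquad\frac{|J|}N\int_{J^\circ}\|g_J'\|^2\le64\,\varepsilon_J.$$

Let $g=\sum_J\chi_Jg_J$. It is Lipschitz, and convexity gives $\int\|f-g\|^2\le\sum_J\varepsilon_J$. Since $\sum_J\chi_J'=0$, we have almost everywhere
$$g'=\sum_J\chi_Jg_J'+\sum_J\chi_J'(g_J-f).$$
At most two intervals contribute at each point. Where $g'\ne0$, one of them is admissible, so both have length at least $4/(5n)$. For these intervals, $\delta|\chi_J'|^2/N\le50/(N|J|)\le C$. Thus $\int\delta\|g'\|^2/N\le C\sum_J\varepsilon_J$, which proves the lemma. □

### 5.5. Proof of Proposition 4

This time we reveal regularly spaced order statistics, rounded at the scale of their fluctuations. Let $N'=N+1$, and fix an integer $q\in[1,N']$. Put $\sigma=1/\lceil N'/\sqrt q\rceil$, so that $\sqrt q/(2N')\le\sigma\le\sqrt q/N'$. With $V_0=0$, define
$$Z_k=\lfloor V_{kq}/\sigma\rfloor,\qquad0\le k\le N'/q.$$
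The increment $V_{kq}-V_{(k-1)q}$ has law $\mathrm{Beta}(q,N'+1-q)$ and variance at most $4\sigma^2$. The integers $Z_k-Z_{k-1}$ thus have bounded variance, and hence bounded entropy. This gives $\mathrm{Ent}(Z)\le CN'/q$.

*Step 1: locating $U_1$.* Write $r=R_1=kq+j$ with $0\le j<q$, and set $\hat U=\sigma Z_k+j/N'$. Then $|U_1-\hat U|\le\sigma+|\Delta|$, where $\Delta=V_r-V_{r-j}-j/N'$.

Given $U_1=u$ and $r$, we have $V_r-V_{r-j}=u\beta$, where $\beta$ has law $\mathrm{Beta}(j,r-j)$, degenerate if $j\in\{0,r\}$. Writing $\beta$ as a ratio of Gamma variables shows that $\mathbb E(\beta-j/r)^4\le Cj^2/r^4$. Now
$$\Delta=u\Big(\beta-\frac jr\Big)+\frac{j(N'u-r)}{rN'},$$
and $j\le\min(q,r)$. Therefore
$$\mathbb E[\Delta^4\mid U_1=u,r]\le C\sigma^4\Big\{\frac{(N'u)^4}{r^4}+\frac{(N'u-r)^4}{r^2}\Big\}.$$

Given $U_1=u$, the variable $r-1$ is binomial with parameters $N$ and $u$. Hence $\mathbb E[r^{-4}]\le C(1+Nu)^{-4}$ and $\mathbb E(N'u-r)^8\le C(1+Nu)^4$. The Cauchy–Schwarz inequality yields, uniformly in $u$,
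$$\mathbb E[(U_1-\hat U)^4\mid U_1=u]\le C\sigma^4.\tag{20}$$

*Step 2: bounding $\mathcal V(Z)$.* Divide $[0,1]$ into cells of length $\sigma$, and let $\bar f_l$ be the mean of $f$ on cell $l$. Let $l(u)$ be the index of the cell of $u$, and $\hat l$ that of the cell nearest to $\hat U$. Condition (11) gives
$$\int_0^1\|f(u)-\bar f_{l(u)}\|^2du\le L^2\sigma^{2s},\qquad\sum_l\sigma\|\bar f_{l+i}-\bar f_l\|^2\le L^2(|i|\sigma)^{2s}.$$
By (20), $\mathbb P(\hat l-l(u)=i\mid U_1=u)\le C|i|^{-4}$ for $i\ne0$. Since $\hat l$ is a function of $(R_1,Z)$ and $s\le1$,
$$\mathcal V(Z)\le\mathbb E\|f(U_1)-\bar f_{\hat l}\|^2\le CL^2\sigma^{2s}\Big(1+\sum_{i\ge1}i^{2s-4}\Big)\le CL^2\sigma^{2s}.$$

*Step 3: choice of $q$.* Let $A=(nL^2N^{-s})^{1/(1+s)}$. Lemma 7 gives
$$I_{n,N}(h)\le C\kappa\big\{N'/q+A^{1+s}(q/N')^s\big\}.$$
Take $q=N'$ if $A\le1$, and $q=\lfloor N'/A\rfloor$ if $1<A\le N'$. If $A>N'$, apply Lemma 7 with $Z$ constant and $\mathcal V(Z)\le1$. In all three cases, $I_{n,N}(h)\le C\kappa(1+A)$. □

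### 5.6. Proof of Theorem 5

(a) Let $V^l$ and $R^l$ be the order statistics and the ranks of coordinate $l$ of the $U_i$. Write $R=(R^l)_l$ and $Y=(Y_i)_{i\le n+1}$. The proof of Theorem 1 applies unchanged, with $Q$ the law of $(V^l)_l$ given $(R,Y)$. The remainder becomes $\mathbb E[\mathrm{KL}(Q,P^{\otimes d})]$.

Each $V^l$ has law $P$, so the chain rule gives
$$\mathbb E[\mathrm{KL}(Q,P^{\otimes d})]=\sum_lI(V^l;V^1,\dots,V^{l-1},R,Y)\le\sum_lI\big(V^l;R^l,(U_i^{-l},Y_i)_{i\le n+1}\big).$$
Since $V^l$ is independent of $R^l$, the $l$-th term on the right equals $I_{n,n}((ch)^{[l]})$.

(b) The assumptions on the copula give
$$\omega_J\big((ch)^{[l]}\big)\le2B\,\omega_J(h^{[l]})+\Lambda^2\sigma_J^2|J|.$$
Hence $D_{n,n}((ch)^{[l]})\le2B\,D_{n,n}(h^{[l]})+\Lambda^2$. The upper bound follows from (a) and Theorem 3.

Taking uniform margins shows that $\mathcal M_n\ge\mathcal M_n^\circ$. Finally, take the independence copula and let all margins except $F_l$ be uniform. Any $\hat\pi$ is then an estimator of the conditional density of $(X^{-l},Y)$ given $X^l$, with the same Kullback–Leibler loss. Theorem 3 gives $\mathcal M_n\ge D_{n,n}(h^{[l]})/(256n)$ for every $h$ and $l$. Averaging over $l$ ends the proof. □

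### 5.7. Proofs of Corollaries 2 and 3

In Corollary 2, Proposition 4 shows that $I_{n,n}(h)/(n-m+1)=O(n^{-2s/(1+s)}\ln^2n)=o(n^{-\gamma})$, uniformly on $\mathcal H$. Since $m\sim n$, Theorem 1 gives the result.

We turn to Corollary 3. Put $\zeta=1/s_1+1/s_2$ and $W=n^{1/(2\zeta+2)}$, so that $W^\zeta/n=n^{-(\bar s+1)/(\bar s+2)}$. The number of indices with $\mu_{j,k}\le x$ is at most $x^\zeta$, and is equivalent to $x^\zeta$ as $x\to\infty$. By (13), we may use the quadratic loss for $\mathcal M_n^\circ(\mathcal A)$.

*Known design, lower bound.* Take $\theta_{j,k}=\pm1/(4\sqrt n)$ when $\mu_{j,k}\le W$, and $\theta_{j,k}=0$ otherwise. These functions belong to $\mathcal A$, because $W^{\zeta+1}=\sqrt n$. Changing one sign gives a divergence of at most $1/2$ between the laws of the sample. Assouad's lemma gives $\mathcal M_n^\circ(\mathcal A)\ge cW^\zeta/n$ for large $n$. The bound extends to all $n$ by monotonicity.

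*Known design, upper bound.* Number the coefficients by increasing weight, so that $\mu_i\ge i^{1/\zeta}$. By Hoeffding's inequality, the errors $\xi_i$ of the empirical coefficients satisfy $\mathbb P(|\xi_i|>x)\le2e^{-nx^2/8}$. Apply soft thresholding at the levels $\lambda_i=4\{\ln_+(i/W^\zeta)/n\}^{1/2}$.

The error on $\theta_i$ is at most $\min(|\theta_i|,2\lambda_i)+(|\xi_i|-\lambda_i)_+$. Its second moment is therefore at most
$$4\lambda_i|\theta_i|+\frac{32}n\min\{1,(W^\zeta/i)^2\}.$$
The sum over $i$ is at most $\sup_i(\lambda_i/\mu_i)+CW^\zeta/n\le CW^\zeta/n$.

*Unknown design, upper bound.* We have $|\varphi_j(u+z)-\varphi_j(u)|\le C(jz)^{s_1}$. Every $h\in\mathcal A$ thus satisfies (11) with $s=s_1$ and a common $L$, and $\kappa\le2+\ln3$. Proposition 4 and (8), with $m=\lceil n/2\rceil$, give the upper bound.

*Unknown design, lower bound.* Let $A=(nN^{-s_1})^{1/(1+s_1)}$. By (8) and Theorem 3, it remains to find $h\in\mathcal A$ with $D_{n,N}(h)\ge cA$. We may assume $A\ge1$, since otherwise $A/n$ is smaller than the known-design rate.

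Divide $(0,1)$ into $K=\lfloor A\rfloor\le n$ equal intervals $J$. Choose a multiple $k$ of $K$ in $[4\sqrt{KN},5\sqrt{KN}]$, and set
$$h=1+\theta\,\varphi_{2k}\otimes\varphi_2,\qquad\theta=\frac1{4\mu_{2k,2}}\ge c(KN)^{-s_1/2}.$$
The shift $z=1/(2k)$ is at most $\sigma_J$ and changes the sign of $\varphi_{2k}$. Since $h\le3/2$ and $\int_{J^\circ}\varphi_{2k}^2=1/(2K)$,
$$n\omega_J\ge\frac{n\theta^2}{3K}\ge c(A/K)^{1+s_1}\ge c.$$
Hence $D_{n,N}(h)\ge cK\ge cA/2$. □
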